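\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tree}{\mathbb{T}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\e}{\epsilon}
\newcommand{\s}{\sigma}

\begin{document}

\title{Ramanujan Bigraphs with Prescribed Structure:\\
The Exact Threshold for Missing Measurements\\ and a Local--Global Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic matrix completion samples a matrix along the edges of a Ramanujan bigraph. Burnwal and Vidyasagar asked whether such a graph can still be found when some entries cannot be measured. We study this question for every fixed pair of degrees $(d_r,d_c)$, and for large matrices in which any fixed positive fraction of the entries is available. Suppose that the available entries form a biregular pattern whose second singular value is at most $\theta$ times the first. If $\theta<((d_r-1)(d_c-1))^{-1/4}$, then the pattern contains a spanning $(d_r,d_c)$-biregular graph that satisfies the Ramanujan bound \emph{exactly}. This constant, the Kesten--Stigum bound, is optimal for every pair of degrees. Above it, we determine the best second singular value that can be guaranteed.

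The same method characterizes the local structures that Ramanujan bigraphs can have. An invariant random coloring of the biregular tree is a limit of colored finite Ramanujan bigraphs if and only if its local functions obey the Ramanujan correlation bound. Both results rest on an asymptotic formula for an expected characteristic polynomial that holds up to and including the spectral edge.
\end{abstract}

\section{Introduction}

\subsection{General Statement}

In deterministic matrix completion, the sampled entries of an unknown $n_r\times n_c$ matrix form the edge set $\Omega$ of a bipartite graph. The guarantees in \cite{HSS,BJ,BV} improve as the second singular value of the biadjacency matrix $E_\Omega$ decreases. This makes Ramanujan bigraphs the preferred sampling patterns.

In applications, many entries cannot be measured at all. A customer has not seen most films, and a sensor cannot hear most other sensors. Burnwal and Vidyasagar end \cite{BV} by asking for Ramanujan graphs that avoid a specified set of pairs. The difficulty is that the Ramanujan bound leaves no margin. For fixed degrees and growing size, no graph beats it by a constant, so there is no constant slack with which to pay for moving edges.

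\subsection{Problem Definition}

A \textbf{bigraph} is a simple bipartite graph with $n_r$ row vertices of degree $d_r$ and $n_c$ column vertices of degree $d_c$. It has $m=n_rd_r=n_cd_c$ edges, and its largest singular value is $\s_1=\sqrt{d_rd_c}$. As in \cite{BV}, it is \textbf{Ramanujan} if its second singular value satisfies
\[
\s_2\le\rho:=\sqrt{d_r-1}+\sqrt{d_c-1}.
\]

We study two problems. In the \textbf{missing measurement problem}, a set $H\subseteq[n_r]\times[n_c]$ of allowed pairs is given, and a Ramanujan bigraph $\Omega\subseteq H$ is sought. If $H$ is a union of blocks, this asks for a Ramanujan bigraph with a vertex coloring in which certain colors are never adjacent. That is a special case of the \textbf{prescribed structure problem}: which statistics can a coloring of a large Ramanujan bigraph have?

\subsection{Contributions of the Present Paper}

For the first problem, we find the exact spectral threshold among allowed sets of positive density (Theorems~\ref{thm:main} and~\ref{thm:sharp}). For the second, we give a necessary and sufficient condition (Theorem~\ref{thm:local}). The results hold for all fixed degrees, including the smallest, and the graphs obtained satisfy $\s_2<\rho$ with no error term.

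The common tool is Theorem~\ref{thm:plant}. It reduces the existence of a Ramanujan bigraph with prescribed vertex types to an eigenvalue condition on one matrix of bounded size.

\section{Literature Review}

\subsection{Ramanujan Bigraphs}

For fixed degrees, every sequence of bigraphs of growing size has $\liminf\s_2\ge\rho$ \cite{FL}. The first Ramanujan families were arithmetic \cite{LPS}. Interlacing families gave bipartite examples of all degrees \cite{MSS1,HPS}, and multigraphs of all sizes \cite{MSS4,GM}. Algorithmic versions appear in \cite{Cohen,GM,JSS,Xu}. Random bigraphs have $\s_2\le\rho+o(1)$ \cite{BDH}, and random regular graphs are Ramanujan with probability bounded away from zero \cite{HMY}. These results do not allow an arbitrary set of prohibited pairs.

\subsection{Prohibited Edges and Planted Structure}

The closest earlier work is that of Burnwal, Sinha and Vidyasagar \cite{BSV}. They relocate the prohibited edges of a given Ramanujan bigraph. This succeeds when $\rho-\s_2$ exceeds twice the largest number of prohibited edges at a vertex. By \cite{FL}, that condition fails for large graphs of fixed degrees.

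One may instead try to relabel a given graph. The Sauer--Spencer packing theorem \cite{SS} tolerates a prohibited fraction of order $1/d$ at each vertex; see \cite{LY} for recent progress. The blow-up lemma \cite{KSS,RR} does the same for very quasirandom allowed sets. For a structured allowed set, it requires that one already has a graph with the right coloring.

Coverings of a finite Ramanujan graph inherit its colorings, so \cite{MSS1,HPS} give large examples once a small one is known. Equitable partitions are used for spectral planting in \cite{BBKMW}. In the stochastic block model, the Kesten--Stigum bound \cite{KS} marks the appearance of outliers in the non-backtracking spectrum \cite{BLM}. Such random graph estimates suggest the value of our threshold, but they carry $o(1)$ errors and concern one particular model. On the infinite regular tree, Backhausz, Szegedy and Vir\'ag \cite{BSzV} studied the Ramanujan correlation bound, which holds for factors of i.i.d.\ processes. Theorem~\ref{thm:local} shows that, in the bipartite setting, this bound suffices for realization on finite Ramanujan graphs.

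\subsection{Basic Tools}

We write $\lambda_2$ for the second largest eigenvalue of a matrix, or the second largest root of a polynomial.

\begin{theorem}\label{thm:MSS}
(See \cite[Theorems 3.3 and 3.4, Lemma 3.5]{MSS4}.)
Let $A_1,\dots,A_k$ be symmetric matrices of the same size. Let $P_1,\dots,P_k$ be independent permutation matrices, each uniform on the permutations of some set of coordinates. Put $A=\sum_iP_iA_iP_i^\top$. Then $p(x)=\E\det(xI-A)$ is real-rooted, and $\lambda_2(A)\le\lambda_2(p)$ with positive probability.
\end{theorem}

Next, let $\varphi$ be a uniformly random class-preserving permutation of a finite set that is partitioned into classes. An event is \textbf{canonical} if it prescribes the values of $\varphi$ at certain positions.

\begin{theorem}\label{thm:LLL}
(See \cite{ES,LS,HS}.)
Consider a family of canonical events, each involving at most $\Delta$ positions. Suppose that those involving any given position have total probability at most $p_0\le1/(8\Delta)$, and likewise for any given value. Then with positive probability none of them occurs. Conditioning on this multiplies the probability of any event determined by $j$ given positions by at most $e^{8p_0j}$.
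\end{theorem}

This is the lopsided local lemma with weight $2\Pr(B)$ on each event $B$. The last factor bounds the usual product $\prod_B(1-2\Pr(B))^{-1}$ over conflicting events, which is at most $(1-2p_0)^{-2j}$.

\section{New Results}

\subsection{Theorem Statements}

We use the following \textbf{standing notation}. The degrees $d_r,d_c\ge2$ are fixed and are not both $2$. Put
\[
q_r=d_r-1,\quad q_c=d_c-1,\quad Q=q_rq_c>1,\quad
\Delta=\max\{d_r,d_c\},\quad\theta_*=Q^{-1/4}.
\]
For $\theta_*\le\theta\le1$, define
\[
\Lambda(\theta)=\left(Q\theta^2+\theta^{-2}+q_r+q_c\right)^{1/2}.
\]
This function increases from $\rho$ to $\s_1$. When both degrees equal $d$, we have $\theta_*=1/\sqrt{d-1}$ and $\Lambda(\theta)=(d-1)\theta+1/\theta$.

\begin{definition}
A \textbf{$(K,\theta)$-kernel} on $H$ is an $n_r\times n_c$ matrix $P$ with entries in $[0,K]$ that vanishes outside $H$, has all row and column averages equal to $1$, and satisfies $\s_2(P)\le\theta\s_1(P)$.
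\end{definition}

If $H$ is biregular of density $p$, then $E_H/p$ is a kernel with $K=1/p$ and $\theta=\s_2(E_H)/\s_1(E_H)$. For a general $H$, finding a kernel is a semidefinite feasibility problem.

\begin{theorem}\label{thm:main}
Fix $K\ge1$, $\theta\in[0,1)$ and $\eta>0$. Let $n_rd_r=n_cd_c$ be sufficiently large, and suppose that $H$ has a $(K,\theta)$-kernel.
\begin{enumerate}
\item If $\theta<\theta_*$, then $H$ contains a bigraph with $\s_2<\rho$.
\item If $\theta\ge\theta_*$, then $H$ contains a bigraph with $\s_2<\Lambda(\theta)+\eta$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $\theta\in(\theta_*,1)$ and $\eta>0$. There are arbitrarily large biregular sets $H$ of a fixed positive density, with $n_rd_r=n_cd_c$ and $\s_2(E_H)\le\theta\s_1(E_H)$, in which every spanning bigraph has $\s_2>\Lambda(\theta)-\eta$. For small $\eta$, none of these bigraphs is Ramanujan.
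\end{theorem}

No spectral hypothesis is needed when the prohibited fraction is moderate.

\begin{corollary}\label{cor:deg}
Fix $\beta\ge0$ with $\beta+\beta^2<1/(1+Q^{1/4})$. For all large admissible sizes, any set of pairs that occupies at most a fraction $\beta$ of each row and column is avoided by some Ramanujan bigraph.
\end{corollary}

For example, a cubic bipartite Ramanujan graph can avoid an arbitrary $31\%$ of each row and column.

We turn to prescribed structure. Let $\Tree$ be the $(d_r,d_c)$-biregular tree. A \textbf{process} is a random coloring of its vertices by finitely many colors, whose law is invariant under side-preserving automorphisms. A colored bigraph defines a process, by pulling its colors back along a uniformly random covering map from $\Tree$. This process records the frequencies of the unrolled colored neighborhoods. Convergence of processes means convergence in law on every finite ball.

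A \textbf{local function} $f(v)$ is a real function of the isomorphism class of the colored ball of some fixed radius around $v$.

\begin{theorem}\label{thm:local}
Let $\rho\le s<\s_1$. A process is a limit of colored bigraphs of growing size with $\s_2\le s$ if and only if
\begin{equation}\label{eq:corr}
\operatorname{Cov}(f(v),g(w))\le\frac{s}{\s_1}
\sqrt{\operatorname{Var}f(v)\,\operatorname{Var}g(w)}
\end{equation}
for all local functions $f,g$, where $v$ is a row vertex and $w$ is an adjacent column vertex. The case $s=\rho$ characterizes the limits of colored Ramanujan bigraphs.
\end{theorem}

These results compare with the earlier ones as follows.
\begin{enumerate}
\item In contrast to \cite{BSV,SS}, Theorem~\ref{thm:main} allows the prohibited fraction to be any constant below one, even in degree three.
\item The covering method needs a finite Ramanujan example to start from. Theorem~\ref{thm:local} needs only a random coloring of the tree.
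\item Limits of bigraphs with $\s_2\le\rho+o(1)$ also satisfy \eqref{eq:corr} with $s=\rho$. Hence every limiting coloring statistic of nearly Ramanujan bigraphs is also one of exactly Ramanujan bigraphs.
\end{enumerate}

\subsection{Sample Complexity Analysis}

We illustrate Theorem~\ref{thm:main} with the known max-norm argument of \cite{HSS,BDH}. Let $\hat X$ minimize the max norm $\gamma_2$ among the matrices that agree with $X$ on $\Omega$. The entrywise square $Z$ of $\hat X-X$ vanishes on $\Omega$. Its nuclear norm is at most $\sqrt{n_rn_c}\,\gamma_2(Z)\le4\sqrt{n_rn_c}\,\gamma_2(X)^2$. Put $\alpha=m/(n_rn_c)$. Pairing $Z$ with $\mathbf{1}\mathbf{1}^\top-E_\Omega/\alpha$, whose spectral norm is $\s_2/\alpha$, gives
\[
\frac{\|\hat X-X\|_F^2}{n_rn_c}\le4\,\frac{\s_2}{\s_1}\,\gamma_2(X)^2.
\]

For large square matrices and fixed $3\le d<1+\theta^{-2}$, one set of $dn$ \emph{available} entries therefore gives mean squared error at most $8\gamma_2(X)^2/\sqrt d$ for every $X$. The error includes the entries that cannot be measured. The bound is the same as for a Ramanujan pattern chosen without restrictions.

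\section{Preliminary Results}

\subsection{Matching Polynomials}

For $x\ge\rho$, let $z=z(x)$ be the smaller root of
\begin{equation}\label{eq:z}
x^2=z^{-1}+Qz+q_r+q_c.
\end{equation}
Then $z$ is continuous and strictly decreasing, with $z(\rho)=Q^{-1/2}<1$ and $z(\Lambda(\theta))=1/(Q\theta^2)$. Put $u_r=(1+q_rz)/x$ and $u_c=(1+q_cz)/x$. Then $u_ru_c=z$, and $(u_r,u_c)$ is the smallest positive solution of
\begin{equation}\label{eq:u}
u_r=\frac1{x-q_ru_c},\qquad u_c=\frac1{x-q_cu_r}.
\end{equation}
For a vertex $v$, let $u_v$ be $u_r$ or $u_c$ according to its side.

The matching polynomial of a graph $\Gamma$ is $\mu(\Gamma)=\sum_M(-1)^{|M|}x^{|V(\Gamma)|-2|M|}$, summed over its matchings $M$. The next lemma is the classical argument of Heilmann and Lieb \cite{HL}; see also \cite{Godsil}.

\begin{lemma}\label{lem:match}
Let $\Gamma$ be a subgraph of a bigraph, and let $x\in[\rho,\s_1]$.
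\begin{enumerate}
\item We have $\mu(\Gamma)>0$. Deleting a vertex or an edge changes $\mu$ by a factor in $[1/C,C]$, where $C$ depends only on the degrees.
\item Suppose that the ball of radius $h$ around a vertex $v$, or around an edge $e$, is the same as in $\Tree$. Then, respectively,
\[
\frac{\mu(\Gamma-v)}{\mu(\Gamma)}=\frac{u_v}{1-z}+o_h(1),\qquad
\frac{\mu(\Gamma)}{\mu(\Gamma-e)}=1-z+o_h(1).
\]
The errors tend to zero as $h\to\infty$, uniformly in $\Gamma$ and $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $R(\Gamma,v)=\mu(\Gamma-v)/\mu(\Gamma)$. The vertex recurrence, and the edge recurrence for $e=vw$, read
\[
\frac1{R(\Gamma,v)}=x-\sum_{w\sim v}R(\Gamma-v,w),\qquad
\frac{\mu(\Gamma)}{\mu(\Gamma-e)}=1-R(\Gamma-e,v)R(\Gamma-v,w).
\]
Each neighbor of $v$ has less than full degree in $\Gamma-v$. Induction on the number of vertices, using \eqref{eq:u}, gives $\mu>0$ and $1/x\le R(\Gamma,v)\le u_v/(1-z)$. It also gives $R(\Gamma,v)\le u_v$ when $v$ has less than full degree. The edge ratio thus lies in $[1-z,1]$, which proves Item 1.

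For Item 2, unroll the vertex recurrence to the boundary of the ball. It is monotone in the boundary values, which lie between $0$ and $u_r$ or $u_c$. The iterates of \eqref{eq:u} from zero increase to $(u_r,u_c)$. By Dini's theorem, they do so uniformly in $x$.
\end{proof}

\subsection{Bigraphs with Prescribed Vertex Types}

A \textbf{scheme} consists of a finite set $\Lab$ of labels, a positive probability vector $\pi$ on $\Lab$, and exchangeable laws $\nu_r$ on $\Lab^{d_r}$ and $\nu_c$ on $\Lab^{d_c}$, all of whose marginals equal $\pi$. Define an operator on $L^2(\pi)$ by
\[
(T_rf)(\ell)=\E_{\nu_r}[f(\ell_2)\mid\ell_1=\ell],
\]
and define $T_c$ likewise. Both are self-adjoint Markov operators. Let $\kappa$ be the largest positive eigenvalue of $T_rT_c$ on the functions of mean zero, or $0$ if there is none.

A scheme is \textbf{simple} if the labels within each tuple of positive probability are distinct, and a row tuple and a column tuple of positive probability share at most one label. The underlying sets of these tuples are then called \textbf{types}.

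\begin{lemma}\label{lem:split}
Given a scheme and an integer $D>\Delta$, define a scheme on $\Lab\times[D]^2$ as follows. A row tuple is $(\ell_k,a,b_k)_{k\le d_r}$, where, independently, $(\ell_k)\sim\nu_r$, the index $a$ is uniform, and the $b_k$ are sampled uniformly without replacement. A column tuple $(\ell_k,a_k,b)_{k\le d_c}$ is defined symmetrically. The new scheme is simple, and its parameter is at most $\max\{\kappa,1/(D-1)\}$.
\end{lemma}

\begin{proof}
A label shared with a column tuple must have that tuple's index $b$. A row tuple has at most one such label, so the scheme is simple. The new product operator is $T_rT_c\otimes N\otimes N$, where $N=(\mathbf1\mathbf1^\top-I)/(D-1)$. The eigenvalues of $N$ are a simple $1$ and $-1/(D-1)$, and those of $T_rT_c$ have modulus at most one.
\end{proof}

A \textbf{realization} of a simple scheme assigns a type to every vertex, so that each label $\ell$ is carried by the same number $m_\ell$ of rows and of columns. A graph \textbf{conforms} to it if it is a union, over $\ell$, of perfect matchings between the rows and the columns that carry $\ell$. Such a graph is simple and biregular. This is a colored configuration model, as in \cite{BC}.

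\begin{theorem}\label{thm:plant}
Let $\rho\le x_0<\s_1$, and fix a simple scheme with $Q\kappa z(x_0)<1$. Consider realizations with $m\to\infty$ whose type frequencies converge to those of the scheme. For large $m$, some conforming bigraph has $\s_2<x_0$.
\end{theorem}

\begin{proof}
Choose the matchings independently and uniformly. Let $G$ be the resulting graph and $A$ its adjacency matrix. Put $p(x)=\E\det(xI-A)$ and $\tilde p(x)=p(x)/(x-\s_1)$. The latter is a polynomial that is positive for $x>\s_1$. By Theorem~\ref{thm:MSS}, it suffices to show that $\tilde p$ has no root in $[x_0,\s_1]$.

We prove that, uniformly on this interval,
\begin{equation}\label{eq:limit}
\frac{p(x)}{\E\mu(G)}\to\det(I-QzT_rT_c),\qquad
\frac{\tilde p(x)}{\E\mu(G)}\to g(x),
\end{equation}
for some continuous function $g$. This is enough. Indeed, \eqref{eq:z} gives $x^2-\s_1^2=(1-z)(1-Qz)/z$. Hence
\[
g(x)=\frac{z(x+\s_1)}{1-z}\,
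\det\left((I-QzT_rT_c)|_{\mathbf1^\perp}\right)
\]
for $x<\s_1$, and for $x=\s_1$ by continuity. Since $1/(Qz)>\kappa$, the function $g$ has no zero on the compact interval.

\medskip\noindent\textbf{Step 1: Expansion.}
A \emph{pattern} is a family of vertex-disjoint directed cycles of length at least four. It may also contain one directed path disjoint from the cycles, possibly a single vertex. Each arc must join a row and a column that share a label. Two arcs at the same vertex must have different labels. For a pattern $\C$ with vertex set $V_\C$ and $c(\C)$ cycles, put
\[
w(\C)=(-1)^{c(\C)}\,\E\left[\mathbf1_{\{\C\subseteq G\}}\,\mu(G-V_\C)\right].
\]

In the permutation expansion of a determinant, fixed points and transpositions combine into a matching polynomial. Hence $p(x)$ is the sum of $w(\C)$ over the patterns without a path. Likewise, the expected $(a,b)$ entry of $\operatorname{adj}(xI-A)$ is the sum of $w(\C)$ over the patterns with a path from $a$ to $b$; see \cite{Godsil}.

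Let $y$ have entries $(2n_r)^{-1/2}$ on the rows and $(2n_c)^{-1/2}$ on the columns. It is a unit eigenvector of every $A$, with eigenvalue $\s_1$. Therefore $\tilde p(x)=\E\,y^\top\operatorname{adj}(xI-A)y$ is the sum of $y_ay_bw(\C)$ over the patterns with a path.

\medskip\noindent\textbf{Step 2: Cancellation.}
Suppose that two arcs $v\to w$ and $v'\to w'$ of a pattern have the same label and the same direction, meaning that $v$ and $v'$ are on the same side. Choose such a pair with $(v,v')$ lexicographically first, and replace the arcs by $v\to w'$ and $v'\to w$.

Every vertex keeps its incoming and outgoing labels, so this operation is an involution. It creates no cycle of length two, because a row and a column share at most one label. After closing the path, if there is one, by a dummy arc, the operation multiplies a permutation by a transposition. It therefore gives a pattern with the same path endpoints, and with one cycle more or fewer.

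The same switch, applied to $G$, is a measure-preserving bijection between the events that the two patterns occur. It leaves $G-V_\C$ unchanged. Thus the two terms cancel.

In the remaining patterns, each pair (label, direction) occurs at most once. They have at most $2|\Lab|$ arcs, independently of $m$.

\medskip\noindent\textbf{Step 3: Short cycles.}
Let $\Pr_x$ be the law of $G$ reweighted by $\mu(G)/\E\mu(G)$. By Lemma~\ref{lem:match}, this density is positive and at most $C^{2m}$. We claim that, for fixed $h$, only $o(m)$ vertices have a cycle in their ball of radius $h$, in $\Pr_x$-probability and uniformly in $x$.

If a fixed positive fraction of the vertices had such a cycle, then $G$ would have $k=\lfloor cm\rfloor$ disjoint cycles of length at most $2h+1$, for some $c>0$. Decrease $c$ so that their total length is at most $\min_\ell m_\ell/2$. Under the original law, any $j$ specified edges in this range are present with probability at most $(C_1/m)^j$. The expected number of such families of cycles is thus at most $C_2^k/k!$, where $C_2$ does not depend on $m$. This tends to zero even after multiplication by $C^{2m}$.

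\medskip\noindent\textbf{Step 4: The remaining terms.}
Group the remaining patterns by \emph{shape}, that is, by the sequences of labels and sides along their cycles and path. There are boundedly many shapes. Fix one with $k$ arcs and $k'\in\{k,k+1\}$ vertices. It has no symmetries, since no pair (label, direction) is repeated.

Its patterns are obtained by choosing $k'$ distinct vertices, each on the proper side and carrying the required labels. Each set of choices is empty or has size asymptotic to a positive multiple of $m$. Each pattern occurs with the same probability $(1+o(1))\prod m_\ell^{-1}$, the product being over its arcs.

Let $\C$ be a uniform pattern of this shape, independent of $G$. Insert its edges into $G$ one at a time. To insert an absent edge $vw$ of label $\ell$, replace the edges $vw'$ and $v'w$ of label $\ell$ by $vw$ and $v'w'$. This does not disturb earlier insertions. Given $\C$, the result $G^\C$ has the law of $G$ conditioned on containing $\C$. Thus the average over $\C$ of $\E[\mu(G-V_\C)\mid\C\subseteq G]/\E\mu(G)$ equals
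\begin{equation}\label{eq:ratio}
\E_\C\,\E_x\left[\frac{\mu(G^\C-V_\C)}{\mu(G)}\right].
\end{equation}
The ratio inside is bounded, by Lemma~\ref{lem:match}.

By Step 3, with probability tending to one, the balls of radius $h$ around the vertices of $\C$ are disjoint, nonadjacent trees in $G$. Deleting these vertices then multiplies $\mu$ by $\prod_vu_v/(1-z)^{k'}+o_h(1)$. The graph $G^\C-V_\C$ arises from $G-V_\C$ by adding $k$ edges $v'w'$. Each joins two full branches of depth $h-1$, and all these branches are disjoint. Each added edge therefore multiplies $\mu$ by $1-z+o_h(1)$. Letting $m\to\infty$ and then $h\to\infty$, we see that \eqref{eq:ratio} converges uniformly to
\[
(1-z)^{k-k'}\prod_{v}u_v .
\]

For a shape with a path, the product of $y_ay_b$, the number of patterns and their probability converges to a constant. This proves the second limit in \eqref{eq:limit}.

For a shape without a path, assign the factor $m_\ell^{-1}$ of each arc to its head. The number of rows carrying two distinct labels $\ell$ and $\ell'$, divided by $m_\ell$, tends to $q_rT_r(\ell,\ell')$. So a row with incoming label $\ell$ and outgoing label $\ell'$ contributes $u_rq_rT_r(\ell,\ell')$, and similarly for a column. By simplicity, $T_r$ and $T_c$ have zero diagonal, and $T_r(\ell,\ell')T_c(\ell',\ell)=0$. The sum over shapes is therefore the full cycle expansion of
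\[
\det\begin{bmatrix}I&-u_rq_rT_r\\-u_cq_cT_c&I\end{bmatrix}
=\det(I-QzT_rT_c).
\]
This proves the first limit.
\end{proof}

\textbf{Remark:} The determinant in \eqref{eq:limit} is the reciprocal of an edge zeta function. Such functions also arise in the analysis of the Bethe approximation \cite{WF}. What matters here is that the limit holds at $x=\rho$ itself.

\subsection{An Embedding Lemma}

The next lemma is a bipartite form of the blow-up lemma \cite{KSS}, proved through a perfect matching as in \cite{RR}. We include a proof because we need $\e_0$ to be independent of the number of classes and of their relative sizes.

\begin{lemma}\label{lem:embed}
For every $\gamma\in(0,1)$ there is $\e_0>0$, depending only on $\gamma$ and $\Delta$, with the following property. Partition the rows and the columns into classes, each sufficiently large in terms of $\gamma$, $\Delta$ and the number of classes. Let $G$ be a bigraph in which the neighbors of each column lie in distinct classes. Suppose that the following hold whenever $G$ has an edge between a row class $X$ and a column class $Y$.
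\begin{itemize}
\item[(E1)] In $H$, each vertex of either class is adjacent to at least a fraction $\gamma$ of the other class.
\item[(E2)] If $Y'\subseteq Y$ and $|Y'|\ge\e_0|Y|$, then all but $\e_0|X|$ vertices of $X$ have at least $\gamma|Y'|$ neighbors in $Y'$ in $H$.
\end{itemize}
Then a class-preserving permutation of the vertices maps $G$ into $H$.
\end{lemma}

\begin{proof}
Put $c_0=\gamma^\Delta/2$ and take $\e_0\le c_0\gamma^\Delta$. Let $\varphi$ be a uniform class-preserving permutation of the rows. For a column $y$ in a class $Y$, let $C(y)\subseteq Y$ be the set of common $H$-neighbors of $\varphi(N_G(y))$. The images of the neighbors of $y$ are independent and uniform in their classes.

Start from any subset of $Y$ of size at least $c_0|Y|$, and intersect it in turn with the neighborhoods of these images. By (E2), except with probability $\Delta\e_0$, every step retains at least a fraction $\gamma$.

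Call a specification of $\varphi$ on $N_G(y)$ bad if it makes $|C(y)|<c_0|Y|$. For each $y$, the bad specifications have total probability at most $\Delta\e_0$. By (E1), this remains true given the image of one neighbor. So Theorem~\ref{thm:LLL} applies with $p_0=\Delta^2\e_0$. We will condition on no bad event occurring. This multiplies the probability of an event determined by $\varphi$ on $N_G(Y)$ by at most $\exp(8\Delta^3\e_0|Y|)$. We first make two estimates without conditioning.

Fix $w\in Y$. The number of $y\in Y$ with $w\in C(y)$ has mean at least $2c_0|Y|$, by (E1). It depends on at most $\Delta|Y|$ positions, and a transposition changes it by at most $2\Delta$. By Azuma's inequality, it is below $c_0|Y|$ with probability at most $\exp(-c_0^2|Y|/(8\Delta^3))$.

Next, fix $Y_1,Y_2\subseteq Y$ of sizes at least $c_0|Y|$. There are at least $c_0|Y|/\Delta^2$ columns in $Y_1$ with disjoint neighborhoods. On $j$ positions, the law of $\varphi$ is at most $e^j$ times the law of independent uniform values. Hence, for small $\e_0$, the probability that $C(y)\cap Y_2=\emptyset$ for all $y\in Y_1$ is at most $(e^\Delta\Delta\e_0)^{c_0|Y|/\Delta^2}$. There are at most $4^{|Y|}$ pairs $Y_1,Y_2$.

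For small $\e_0$, both union bounds remain exponentially small in $|Y|$ after conditioning. So there is a $\varphi$ for which, in every class $Y$, the bipartite graph $\{(y,w):w\in C(y)\}$ has two properties. Its minimum degree is at least $c_0|Y|$, and it has an edge between any two sets of at least that size on opposite sides. These imply Hall's condition. A perfect matching in each class gives the permutation of the columns.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:local}}

\subsection{Proof of Theorem \ref{thm:main}}

If $\theta<\theta_*$, put $x_0=\rho$. Otherwise choose $x_0$ with $\Lambda(\theta)<x_0<\min\{\Lambda(\theta)+\eta,\s_1\}$. In both cases $Q\theta^2z(x_0)<1$. Fix $D>\Delta$ with $Qz(x_0)<D-1$.

Suppose that there are counterexamples with $m\to\infty$, and let $P$ denote their kernels. We choose a small $\delta>0$, and then a much smaller $\e>0$. Constants in $O(\delta)$ depend only on $K$ and $\theta$. The symbol $\e'$ denotes varying quantities that tend to zero with $\e$, once $m$ is large. They may depend on $\delta$, $K$ and $\Delta$, but not on the number of clusters below.

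\medskip\noindent\textbf{Step 1: Clusters.}
Call a pair of sets $V,W$ \emph{$\e$-regular with density $t$} if
\[
\Big|\sum_{v\in X,\,w\in Y}(P_{vw}-t)\Big|\le\e|V||W|
\qquad\text{for all }X\subseteq V,\ Y\subseteq W.
\]
Apply Szemer\'edi's regularity lemma for weighted graphs \cite{Lov}. It partitions the rows and the columns into boundedly many clusters $V_1,\dots,V_M$ and $W_1,\dots,W_{M'}$, with sizes equal up to one on each side. Let $\bar P_{ij}$ be the average of $P$ on $V_i\times W_j$. We may assume that each cluster is $\e$-regular, with density $\bar P_{ij}$, with all but a fraction $\e$ of the opposite clusters. To obtain this form, use a smaller parameter, and distribute evenly the vertices of the few clusters that lie in many irregular pairs.

We view matrices indexed by clusters as integral kernels for the uniform probability measures. Then $\bar P$ has row and column averages $1+o(1)$, and second singular value at most $\theta+o(1)$. Call $(i,j)$ \emph{good} if it is regular and $\bar P_{ij}\ge2\delta$. Let $P^0$ equal $\bar P$ on the good pairs and zero elsewhere. The nonnegative kernel $\bar P-P^0$ has row and column averages at most $3\delta$, and hence norm at most $3\delta$. In particular, each cluster forms a good pair with at least a fraction $1/(2K)$ of the opposite clusters.

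\medskip\noindent\textbf{Step 2: Exceptional vertices.}
We describe this step for rows; columns are treated in the same way. A row \emph{sees} $j$ if its average of $P$ over $W_j$ is at least $\delta$. Every row sees at least a fraction $1/(2K)$ of the indices $j$. Put $c=1/(8K^2)$. A row \emph{suits} $i$ if it sees at least $cM'$ indices $j$ for which $(i,j)$ is good. Averaging over $i$ shows that every row suits at least $cM$ indices.

If $(i,j)$ is good, regularity shows that at most a fraction $\e/\delta$ of $V_i$ fails to see $j$. By Markov's inequality, all but a fraction $\e'$ of $V_i$ suits $i$. Move each of the other rows to a cluster that it suits, choosing one that has received the fewest rows so far.

The new clusters $V_i',W_j'$ differ from the old ones in a fraction $\e'$ of their vertices. Every vertex now suits its cluster. Good pairs remain $\e'$-regular with density $\bar P_{ij}$. A row that sees $j$ has average at least $\delta-\e'$ over $W_j'$.

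\medskip\noindent\textbf{Step 3: The scheme.}
Put $\alpha_i=M|V_i'|/n_r$ and $\beta_j=M'|W_j'|/n_c$. These are within $\e'$ of $1$. We seek a kernel $P^1_{ij}=P^0_{ij}(1+\phi_i+\psi_j)$ with row averages $\alpha_i$ and column averages $\beta_j$. If $r_i$ and $c_j$ are the row and column averages of $P^0$, the equations are
\[
r_i\phi_i+(P^0\psi)_i=\alpha_i-r_i,\qquad
c_j\psi_j+((P^0)^\top\phi)_j=\beta_j-c_j.
\]
The operator on the left is self-adjoint and annihilates $(\mathbf1,-\mathbf1)$. By Step 1, its other eigenvalues are at least $1-\theta-O(\delta)$. The right side is uniformly $O(\delta)$ and is orthogonal to $(\mathbf1,-\mathbf1)$. So there is a solution of $L^2$ norm $O(\delta)$. Since $P^0\le K$, the equations then show that it is uniformly $O(\delta)$.

Take the good pairs as labels, with $\pi(i,j)=P^1_{ij}/(MM')$. To form a row tuple, choose $i$ with probability $|V_i'|/n_r$, and then choose $d_r$ independent labels from $\pi$ conditioned on $i$. Column tuples are formed symmetrically. Then $T_r$ and $T_c$ are the conditional expectations given $i$ and given $j$. The nonzero eigenvalues of $T_rT_c$ are the nonzero squared singular values of the kernel $P^1_{ij}/\sqrt{\alpha_i\beta_j}$. Therefore
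\[
\kappa\le(\theta+O(\delta))^2.
\]

Apply Lemma~\ref{lem:split}. Pass to a subsequence along which $M$, $M'$ and the set of good pairs are constant, and $\pi$ converges. The limit is positive on every good pair. For small $\delta$, the limiting simple scheme satisfies $Q\kappa z(x_0)<1$.

\medskip\noindent\textbf{Step 4: Integer counts.}
In this step, $O(1)$ means bounded as $m\to\infty$. The labels are now the edges of a graph between row \emph{pieces} $(i,a)$ and column pieces $(j,b)$, where $a,b\in[D]$. This graph is connected, because $\kappa<1$.

Divide the size of each cluster among its $D$ pieces as equally as possible. Round the numbers $m\pi(i,j)/D^2$ to integers $m_\ell$. Correct them by $O(1)$ along a spanning tree, so that their sum at each piece is its size times $d_r$ or $d_c$. This is possible because both totals equal $m$.

Within each piece, round the expected numbers of vertices of each type so that they have the right total. The resulting label counts differ from the $m_\ell$ by $O(1)$, and the errors sum to zero. Since $D>\Delta$, any two labels at a piece can be completed to types by the same set of other labels. Moving one unit between these two types transfers one unit between the two labels. All type counts are linear in $m$, so $O(1)$ such moves remove the errors. We obtain the type counts of a realization, with the prescribed total in each cluster.

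\medskip\noindent\textbf{Step 5: Assigning types.}
Partition each new cluster uniformly at random into classes, one for each of its types, with these sizes. A vertex \emph{fits} a type if it sees every opposite cluster named in that type. Each type is fitted by all but a fraction $\e'$ of its cluster. Since every vertex suits its cluster, it fits at least a fraction $c_1=(c\delta)^\Delta/2$ of the places there.

With probability tending to one, the following statements hold.
\begin{itemize}
\item[(a)] In each class, at most a fraction $\e'$ of the vertices do not fit.
\item[(b)] The average of any row or column of $P$ over an opposite class is within $o(1)$ of its average over the cluster containing that class.
\item[(c)] Two classes lying in a good pair $(i,j)$ are $\e'$-regular with density $\bar P_{ij}$.
\end{itemize}
Statements (a) and (b) follow from Hoeffding's inequality. For (c), recall from \cite{Lov} that the cut norm and the four-cycle density of a kernel $f$ with $|f|\le K$ satisfy
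\[
\|f\|_\square^4\le t(C_4,f)\le4K^3\|f\|_\square.
\]
Apply this to $f=P-\bar P_{ij}$. Restriction to random sets of linear size changes $t(C_4,f)$ by $o(1)$ in probability.

Fix such a partition. Let $\e_1=\e'$ bound the fraction of vertices that fail to fit a type, both in its class and in its cluster. We remove the misfits one at a time. Exchange a misfit $v$ with a vertex $v'$ of the same cluster, such that each fits the class of the other. Do not take $v'$ from a class that has already supplied partners numbering at least $\sqrt{\e_1}$ times its size.

The number of exchanges is at most $\e_1$ times the cluster size. So the excluded classes cover at most a fraction $\sqrt{\e_1}$ of the cluster. A partner therefore exists whenever $c_1>\e_1+\sqrt{\e_1}$, which holds for small $\e$. At the end, every vertex fits, and each class has changed in a fraction $\e'$ of its vertices.

\medskip\noindent\textbf{Step 6: Conclusion.}
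Consider a row class and a column class whose types share a label. Each vertex of either has $P$-average at least $\delta/2$ over the other. The pair is $\e'$-regular with density at least $2\delta$. Since $P\le K$ and $P$ vanishes outside $H$, conditions (E1) and (E2) hold with $\gamma=\delta/(2K)$, provided that $\e'\le\delta\e_0^2$.

Theorem~\ref{thm:plant} gives a conforming bigraph with $\s_2<x_0$. The neighbors of each column have distinct indices $a$, so they lie in distinct classes. By Lemma~\ref{lem:embed}, the set $H$ contains a copy of this bigraph. This contradicts the choice of the sequence. \qed

\begin{proof}[Proof of Corollary \ref{cor:deg}]
Put $b=\beta+\beta^2<1/2$, so that $\beta<3/8$. We seek a matrix $Z$ with entries in $[0,1]$, supported on $H$, whose row and column averages equal $1-b$. By the max-flow min-cut theorem, it suffices that row and column sets of relative sizes $x,y$, with $t=x+y-1>0$, span at least $(1-b)t\,n_rn_c$ allowed pairs. By symmetry, assume $x\le y$. They span at least $x(y-\beta)n_rn_c$, and
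\[
x(y-\beta)-(1-b)t=\beta^2t+(1-y)(1-x-\beta).
\]
This is nonnegative if $1-x\ge\beta$. Otherwise $t\ge1-2\beta\ge1/4$, while the last term is at least $-\beta^2/4$. So $Z$ exists.

The nonnegative matrix $\mathbf1\mathbf1^\top-Z$ has norm $b\sqrt{n_rn_c}$. Hence $Z/(1-b)$ is a $(2,b/(1-b))$-kernel, and $b/(1-b)<\theta_*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

On a colored bigraph, local functions are functions of its vertices, and $(v,w)$ is a uniform edge. So $\s_2\le s$ implies \eqref{eq:corr}, which passes to limits. For the converse, fix a process that satisfies \eqref{eq:corr}.

It is natural to label each edge by its colored neighborhood of a fixed radius. However, such a sharp truncation can increase $\kappa$. We use a random radius instead. The averaging idea is that of quasicentral approximate units \cite{Arv}.

\medskip\noindent\textbf{Step 1: The operators of the process.}
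Fix an edge of $\Tree$. For $j\ge0$, let $\Hil_j$ be the space of functions of the isomorphism class of its colored ball of radius $j$, with the $L^2$ inner product. Let $\Hil_{-1}$ be the constants, and let $E_j$ be the orthogonal projection onto $\Hil_j$. Let $\Hil^\circ$ be the mean-zero part of the closure of $\bigcup_j\Hil_j$.

Let $\Pi_r$ average a function over the $d_r$ edges at the row endpoint. By invariance, it is the orthogonal projection onto the closure of the local functions of that endpoint. Define $\Pi_c$ likewise, and put
\[
\bT_r=(d_r\Pi_r-I)/q_r,\qquad\bT_c=(d_c\Pi_c-I)/q_c.
\]

Condition \eqref{eq:corr} says that $\|\Pi_r\Pi_c\|\le s/\s_1<1$ on $\Hil^\circ$. By the two-subspace theorem \cite{Hal}, the pair of projections is a direct integral of blocks of size one or two. On the blocks of size one, $Q\bT_r\bT_c$ equals $1$, $-q_r$ or $-q_c$. On a block of size two with angle $\omega$, it has determinant $Q$ and trace
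\[
\s_1^2\cos^2\omega-q_r-q_c\le s^2-q_r-q_c.
\]
Comparison with \eqref{eq:z} shows that
\begin{equation}\label{eq:spec}
\text{every positive point of }\operatorname{spec}(\bT_r\bT_c|_{\Hil^\circ})
\text{ is at most }1/(Qz(s)).
\end{equation}

\medskip\noindent\textbf{Step 2: The scheme.}
Fix $\eta\in(0,1)$ and an integer $L$. Give each edge an independent \emph{depth} $k$. It equals $-1$ with probability $\eta$, and is otherwise uniform on $\{0,\dots,L-1\}$. Label the edge by $k$ and the isomorphism class of its colored ball of radius $k$, which is empty if $k=-1$. The laws of the labels around a row vertex and around a column vertex form a scheme. Let $\kappa_L$ be its parameter.

Let $S$ map a function of the label to its average over the depth. Because the depths are independent, the operators of the scheme are $T_r=S^*\bT_rS$ and $T_c=S^*\bT_cS$. Moreover,
\[
SS^*=\Theta_L:=\sum_j\Pr(k=j)E_j.
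\]
Hence $\kappa_L$, if positive, is an eigenvalue of $\Theta_L\bT_r\Theta_L\bT_c$ on $\Hil^\circ$.

On the layer $\Hil_j\ominus\Hil_{j-1}$, with $j\ge0$, the operator $\Theta_L$ is the scalar $(1-\eta)\max\{1-j/L,0\}$. The operators $\bT_r$ and $\bT_c$ are self-adjoint contractions that map $\Hil_j$ into $\Hil_{j+1}$. So they are block tridiagonal with respect to the layers. Their commutators with $\Theta_L$ on $\Hil^\circ$ therefore have norm at most $2/L$.

Suppose that $\kappa_L\to\lambda>0$ along a subsequence. Work in the Banach algebra of bounded sequences of operators on the complexification of $\Hil^\circ$, modulo the sequences that tend to zero in norm. There $\Theta=(\Theta_L)$ commutes with $\bT_r$ and $\bT_c$, and $\lambda\in\operatorname{spec}(\Theta^2\bT_r\bT_c)$. The spectrum of a product of commuting elements lies in the product of their spectra, and $\operatorname{spec}\Theta\subseteq[0,1-\eta]$. By \eqref{eq:spec},
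\[
\lambda\le\frac{(1-\eta)^2}{Qz(s)}.
\]
Thus $Q\kappa_Lz(s)<1$ for all large $L$.

\medskip\noindent\textbf{Step 3: The finite graphs.}
Fix such an $L$, and apply Lemma~\ref{lem:split} with $D$ large. The condition that both sides have the same label frequencies is linear, with rational coefficients. So the type frequencies can be approximated by rational ones that satisfy it and have the same support. Clearing denominators gives realizations as in Theorem~\ref{thm:plant}. We obtain arbitrarily large conforming bigraphs with $\s_2<s$.

A label of depth $k\ge0$ records the colored branch of depth $k$ at each end of its edge. The labels in one type come from a single colored tree, so they agree on the color of the vertex. Give the vertex that color, or any color if all its depths are $-1$.

For the same reason, the following holds at a vertex whose depths are all at least $j\ge1$. The branch of depth $j$ that one label records at the vertex is made up of the far branches of depth $j-1$ recorded by its other labels. Now suppose that all edges within distance $h$ of an edge $e$ have depth at least $h$. Induction on $j$ shows that the unrolled colored ball of radius $h$ around $e$ is the one recorded in its label.

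This applies to all but a fraction $C_h(\eta+h/L)+o(1)$ of the edges, where $C_h$ depends only on $h$ and the degrees. Among the edges of depth at least $h$, the recorded balls have asymptotically the law of the process. Letting $\eta\to0$ and $L\to\infty$, and taking a diagonal sequence, completes the proof. \qed

\section{The Phase Transition}

It remains to prove Theorem~\ref{thm:sharp}. A subgraph might try to lower $\s_2$ by choosing neighbors whose contributions cancel. We construct an allowed set in which no choice does this. It is a random Cayley graph in the manner of Alon and Roichman \cite{AR}, with biased generators.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Choose $\vartheta\in(\theta_*,\theta)$ with $\Lambda:=\Lambda(\vartheta)>\Lambda(\theta)-\eta$. We take a large integer $l$, then a small $\e<\theta-\vartheta$, and then a large integer $k$. Sample $k^2$ generators in the group $\{-1,1\}^k$, with all coordinates independent and of mean $\vartheta$. With probability tending to one, the generators are distinct and satisfy the following conditions.
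\begin{itemize}
\item[(i)] Every nontrivial character has average at most $\vartheta+\e$ in absolute value over the generators.
\item[(ii)] For $j\le2l$, every product of $j$ distinct generators has coordinate average at least $\vartheta^j-\e$.
\end{itemize}
Indeed, by Hoeffding's inequality, these fail with probabilities at most $2^{k+1}e^{-\e^2k^2/2}$ and $(k^2+1)^{2l}e^{-\e^2k/2}$. Two given generators coincide with probability $((1+\vartheta^2)/2)^k$.

Take admissible sizes $n_r,n_c$ divisible by $2^k$. Assign each group element to equally many rows and to equally many columns. Allow a pair when the product of its two elements is a generator. The resulting $H$ is biregular, with density $k^2/2^k$. By (i), it satisfies $\s_2(E_H)\le\theta\s_1(E_H)$.

Let $\Omega\subseteq H$ be any spanning bigraph. For a row $v$, let $f(v)\in\mathbb R^k$ be its group element divided by $\sqrt k$. These are unit vectors with sum zero. Therefore
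\[
\s_2^{2l}\ge\frac1{n_r}\sum_{v,v'}
\left((E_\Omega E_\Omega^\top)^l\right)_{vv'}\langle f(v),f(v')\rangle.
\]
Lift a walk of length $2l$ from $v$ to $v'$ to the tree $\Tree$. If the ends of the lift are at distance $j$, the group elements of $v$ and $v'$ differ by a product of at most $j$ distinct generators. By (ii), $\langle f(v),f(v')\rangle\ge\vartheta^j-\e$.

Let $W$ be the operator on $\Tree$ that sums a function over the walks of length two, and let $o$ be a row vertex. We have shown that
\begin{equation}\label{eq:walk}
\s_2^{2l}\ge\left(W^l\vartheta^{\operatorname{dist}(o,\cdot)}\right)(o)-\e\s_1^{2l}.
\end{equation}

Give the vertices at distance $2j$ from $o$ the value $F(j)=\vartheta^{2j}-\theta_*^{2j}\ge0$. For $j\ge1$,
\[
(WF)(j)=F(j-1)+(q_r+q_c)F(j)+QF(j+1)
=\Lambda^2\vartheta^{2j}-\rho^2\theta_*^{2j}\ge\Lambda^2F(j).
\]
At the root, $F(0)=0$ and $(WF)(0)\ge F(1)$. Thus $WF\ge\Lambda^2F$ at every row vertex. Since $W$ preserves inequalities, $(W^lF)(0)\ge\Lambda^{2l-2}F(1)$. Also $F(j)\le\vartheta^{2j}$. For small $\e$, inequality \eqref{eq:walk} now gives
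\[
\s_2^{2l}\ge\tfrac12\Lambda^{2l-2}(\vartheta^2-\theta_*^2).
\]
For large $l$, this implies $\s_2>\Lambda(\theta)-\eta$.
\end{proof}

Together with \cite{FL}, this determines the best value of $\s_2$ that can be guaranteed in large allowed sets of positive density with spectral ratio at most $\theta$. It equals $\rho$ up to $\theta_*$, and equals $\Lambda(\theta)$ beyond that point.

\section{Conclusions and Future Work}

Missing measurements cause no loss in the spectral quality of a sampling pattern, as long as the available entries carry a bounded kernel below the Kesten--Stigum bound. No larger constant has this property. More generally, the correlation inequality \eqref{eq:corr} is the only obstruction to realizing given local statistics on Ramanujan bigraphs.

The results have limitations. The degrees are fixed, and the regularity lemma makes the size required in Theorem~\ref{thm:main} very large. The proofs show existence, and we do not claim an efficient algorithm. At $\theta=\theta_*$ we obtain only $\s_2\le\rho+o(1)$. As in \cite{BV}, the Ramanujan property here places no condition on the smallest singular value. The most interesting open case is that of allowed sets whose density tends to zero polynomially in the size.

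\end{document}
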